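\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\quo}{\mathbin{\mathrm{div}}}

\title{Information-Theoretic Verifiable Memory with\\ Polylogarithmic Overhead over a Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Merkle tree lets a user with little storage read and write a large memory on an untrusted server, as long as the server cannot break a hash function. Naor and Rothblum showed that, classically, some hardness assumption is unavoidable. In this paper, we show that none is needed if the user has a small quantum computer and a noiseless quantum channel to the server. For $N$ cells of $b$ bits, $T$ operations and error $2^{-\lambda}$, the user stores $\mathrm{poly}(\log N,b,\log T,\lambda)$ qubits. The same bound holds for the time of both parties per read and, amortized, per write, when the honest server has quantum random access to his classical data. Soundness holds until the first rejection, against a computationally unbounded quantum server who chooses the operations adaptively. The user keeps no secret between operations. The main tool is a test that reduces the number of wrong entries in a batch of quantum samples of an encoded table, however the server is entangled with them. As a consequence, in the same model, a polynomial of degree $d$ over a finite field can be verifiably evaluated with polylogarithmic user storage, user time and server time, after an initialization of cost about $d^{1+\epsilon}$. We also prove that a user with $S$ qubits whose reads exchange $C$ classical bits needs $SC=\Omega(N)$, which confirms a conjecture of van Dam and Yuan for unbounded adversaries.
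\end{abstract}

\section{Introduction}
A user who hands a task to a commercial server would like to check the result without redoing the work. In verifiable computing \cite{ggp}, he runs a one-time initialization phase, stores its outcome, and then checks many results cheaply. Cryptographic algorithms reduce the stored outcome to a short key, but their soundness depends on unproven assumptions.

Sahraei, Maddah-Ali and Avestimehr \cite{sma} asked how much of this efficiency survives when the server is computationally unbounded. Their verifier checks evaluations of a polynomial with $d$ coefficients in time $O(d^\epsilon)$. He has no secrets, so he can be used indefinitely. In return, he stores a look-up table that is larger than the polynomial itself. A light node of a blockchain, their motivating example, cannot afford this. The obvious remedy is to leave the table with the server and keep only the root of a Merkle tree \cite{merkle}, but this brings a hardness assumption back. Naor and Rothblum \cite{nr} showed that there is no classical way out. To check reads from an $N$-bit table against an unbounded adversary, the product of the user's storage and his communication per read must be $\Omega(N)$.

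Our objective is an information-theoretic replacement for the Merkle tree in this role. The starting point is that the verifier of \cite{sma} only looks at random entries of his table, and that a superposition of all the entries occupies very few qubits. Such a superposition is consumed when it is used. We show that the untrusted server can be made to replenish it. With a suitable encoding, this works for an arbitrary table, supports writes, and costs both parties only polylogarithmic time.

\subsection{Setting and Objective.}
\label{sec:objective}
Consider a memory of $N=2^L\ge4$ cells of $b$ bits, initially zero. A verifier (user) receives up to $T$ classical requests, each of which reads or writes one cell. He serves them with the help of a prover (server), who sees the requests. The verifier may reject at any time, and then the interaction ends. Throughout, \emph{polylogarithmic} means bounded by a fixed polynomial in $L+b+\log T+\lambda$, where $\lambda$ is the security parameter.

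The parties exchange qubits over a noiseless channel, and the verifier has a reliable quantum memory. We allow registers of any finite dimension, and assume that uniform superpositions are prepared exactly. The honest prover keeps a classical memory $M$ and has quantum random access to it: the map $\ket{a}\ket{y}\mapsto\ket{a}\ket{y\oplus M_a}$ counts as one step. Our criteria are as follows.
\begin{itemize}
\item {\bf Small storage}: the verifier uses polylogarithmically many qubits in total.
\item {\bf Super-efficient verifier}: a read takes him polylogarithmic time, and a write takes amortized polylogarithmic time.
\item {\bf Super-efficient prover}: the honest prover meets the same time bounds. He uses polylogarithmically many qubits, and a classical memory of size $N$ times a polylogarithmic factor.
\item {\bf Completeness}: with the honest prover, the verifier answers all reads correctly and never rejects, except with probability $2^{-\lambda}$.
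\item {\bf (Information-theoretic) soundness}: for every quantum prover, the probability that the verifier ever outputs a wrong value is at most $2^{-\lambda}$. The prover has unbounded time and memory, chooses the requests adaptively, and sees the outputs.
\end{itemize}

\subsection{Related Work.}
This is the online memory checking problem of Blum, Evans, Gemmell, Kannan and Naor \cite{blum}. Under cryptographic assumptions it can be solved with logarithmic overhead \cite{blum,dnrv}. Unconditional solutions are known for \emph{offline} checking, where errors are reported only at the end \cite{blum,dnrv}. For online checking, Naor and Rothblum \cite{nr} proved the lower bound quoted above, and showed that beating it against efficient adversaries implies a form of one-way functions. Streaming interactive proofs \cite{cty} are unconditionally sound and have a small verifier, but each proof uses up a secret. Reusable versions rely on cryptography \cite{cklr}. For polynomial evaluation, INTERPOL \cite{interpol} is information-theoretic and reusable, with storage and communication of order $\sqrt d$.

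The closest earlier work is the quantum memory checker of van Dam and Yuan \cite{vdy}. It has logarithmic storage and polylogarithmic reads. It compares stored quantum fingerprints \cite{bcww} with fresh ones, and then runs the decoder of a locally decodable code. Its analysis treats the memory as a classical string that is fixed during a read and answers quantum queries faithfully. A server who handles the queries himself can supply the right fingerprints and then lie to the decoder. In addition, a write re-encodes the entire memory. We remove both restrictions. Van Dam and Yuan also conjectured that no efficient checker exists if its storage is quantum but its communication is classical. Quantum Merkle trees \cite{cm} and succinct commitments to quantum states \cite{gjmz} address a different problem, in which the party who produces the digest is dishonest. They use an oracle or a computational assumption.

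We borrow several ideas. Raz \cite{raz} stores a table as a superposition over its low-degree extension, for a single use. His quantum low-degree test projects such a state, restricted to a line, on the state described by a classical proof. Our test has the same form, but it must withstand a prover who is entangled with the state, which Raz's model excludes. Superposing a query with a blank one, and asking the server to give the query back, are features of quantum private queries \cite{glm}. Tracking the subspace of states with few errors is familiar from quantum sampling \cite{bf}. Our encoding is an expander code \cite{tanner,ss} whose constraints follow small-bias directions, as in \cite{bsvw}. Nesting high-rate codes in order to approach one position comes from the relaxed locally correctable codes of Kumar and Mon \cite{km}. Writes use the method of Bentley and Saxe \cite{bs}, which was applied to codes in \cite{cko}. Our lower bound follows the observe-then-impersonate plan of \cite{nr}, with a potential function from secret key agreement \cite{maurer}.

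\subsection{Main Results.}
To our knowledge, the following is the first memory checker with polylogarithmic storage and overhead that is unconditionally sound against an arbitrary server.

\begin{theorem}
\label{thm:main}
In the quantum model of Section \ref{sec:objective}, there exists a verifiable memory with polylogarithmic verifier storage, in which both parties spend polylogarithmic time per read and amortized polylogarithmic time per write, and which satisfies all the criteria of that section.
\end{theorem}

The theorem lets a small verifier run any classical data structure on an untrusted server. For the problem of \cite{sma}, it gives the following.

\begin{corollary}
\label{cor:poly}
Fix $\epsilon>0$. In the same model, a polynomial of degree less than $d$ over $\F_q$ can be verifiably evaluated at $T$ adaptively chosen points, with completeness and soundness errors $2^{-\lambda}$, at the following costs. The initialization makes one pass over the coefficients and takes time $d^{1+\epsilon}\,\mathrm{poly}(\log q,\log T,\lambda)$. The verifier's storage, and the time of both parties per evaluation, are $\mathrm{poly}(\log d,\log q,\log T,\lambda)$.
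\end{corollary}

The quantum channel cannot be dispensed with.

\begin{theorem}
\label{thm:lower}
Consider a verifiable memory with $N$ one-bit cells whose verifier keeps $S\ge1$ qubits between operations. Suppose that a read consists of classical messages of prescribed lengths, $C\ge 1$ bits in total. If the completeness and soundness errors for $N+400S$ operations are at most $1/20$, then $SC\ge N/1203$.
\end{theorem}

The attack behind Theorem \ref{thm:lower} watches the messages and replaces the server's state once, between two reads. It therefore applies to the passive memory of \cite{vdy}, and confirms the conjecture made there for unbounded adversaries.

Theorem \ref{thm:main} is a feasibility result, and the exponents of its polylogarithmic factors are very large. Also, a cheating prover can destroy the verifier's stored state by provoking a rejection, which cannot happen to a Merkle root.

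\subsection{An Overview of the Algorithm.}
Suppose the prover stores an encoding $(c_v)$ of a fixed table. The verifier holds a batch of \emph{samples}, each of which should be in the state
\[
\sum_v\ket v\,(\ket\bot+\ket{c_v}),
\]
where $\bot$ is a blank symbol. When he needs more samples, he takes a few from the prover without checking them. The danger is that the prover slowly replaces the table by another one. A test that merely notices large changes does not prevent this, because a change of amplitude $\varepsilon$ is typically noticed with probability only $\varepsilon^2$. Attacks that exploit this gap are known for quantum money \cite{nsbu}. We therefore design a test that reduces the damage. If a batch has at most $2w$ wrong samples and passes the test, then it has at most $w$ wrong samples afterwards, up to an exponentially small error.

In the test, the verifier shuffles the samples, extends each position $v$ to a small random \emph{view} of the table, and asks for the contents of the views. He checks that each sample is exactly the superposition described by the answer. To defend a wrong sample, the prover must usually lie on a noticeable fraction of its view, since the code has local distance. This is where the blank symbol matters. If $c\ne c_v$, then $\ket\bot+\ket c$ overlaps the state $\ket\bot-\ket{c_v}$, whatever $c$ is. Hence a prover who lies and passes has pointed out samples that are unusually likely to be in this ``minus'' state, spread evenly over their views. By expansion, a sample that is spread evenly over a random view is essentially spread evenly over the whole table. Its view is then uniformly random, and after the shuffle the prover cannot tell it from a good sample. So he cannot point such samples out.

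To read a cell, the verifier enlarges his batch, splits it, and keeps from one half only the samples that fall in a smaller block around the cell. Every block is itself a codeword, so he can enlarge the batch again and repeat. After at most $L$ levels, all remaining samples lie at the desired cell. No locally decodable code is needed. This is why the encoding can have near-linear length, which in turn makes writes cheap.

\section{Interactive Verifiable Memory}
We first treat a fixed table, and add writes in Section \ref{sec:update}.

\subsection{Preliminaries.}
Let $\delta=(6L^2)^{-3}$. Choose a prime $p$ such that
\begin{equation}
\sigma=\Big(\frac{L}{p-1}\Big)^{3/2}\qquad\text{satisfies}\qquad p\sigma\le10^{-8}\delta^4 .
\label{eq:p}
\end{equation}
By Bertrand's postulate we can take $p=O(L^{51})$. Let $w$ be a positive integer, to be chosen in Section \ref{sec:choice}, and set
\[
k=\frac{3000\,w}{\delta^2},\qquad K=\Big\lfloor\frac{p-1}{6L^2}\Big\rfloor,\qquad R=3LK(p-1)^2,\qquad \mathcal I=(\F_p^*)^3 .
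\]
Note that $LR\le|\mathcal I|/2$ and $(K+1)/p\ge1/(6L^2)$.

Let $\F$ be the smallest field of characteristic $2$ whose degree is a multiple of $p-1$ and whose size is at least $2^{w+b}\cdot3Lp^5N$. It contains an element $\omega$ of order $p$, and one of its elements can hold an address together with a $b$-bit value. Fix distinct points $\alpha_I\in\F$ for $I\in\mathcal I$.

A \emph{table} is a family $(x_v)$ of elements of $\F$ indexed by $v\in\F_p^m$, where $1\le m\le L$ and $p^m\le pN$. For $j\in[0:m]$, a \emph{block of level $j$} is a subset of $\F_p^m$ obtained by fixing the last $m-j$ coordinates. For $i\in\F_p^*$ let
\[
e_j(i)=(i,i^2,\cdots,i^j,0,\cdots,0)\in\F_p^m .
\]
Given polynomials $c_v\in\F[X]$ of degree at most $mR$, write $c^j_v=c_v\quo X^{(m-j)R}$, where $\quo$ denotes the quotient. Thus $c^j_v$ has degree at most $jR$. We call $(c_v)$ an \emph{encoding} of $(x_v)$ if $c^0_v=x_v$ for all $v$, and
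\begin{equation}
\sum_{\tau\in\F_p}\omega^{-\kappa\tau}\,c^j_{u+\tau e_j(i_a)}(\alpha_I)=0
\label{eq:code}
\end{equation}
for all $j\in[1:m]$, $I=(i_1,i_2,i_3)\in\mathcal I$, $a\in[1:3]$, $u\in\F_p^m$ and $\kappa\in[1:K]$.

Fix an encoding and a block $B$ of level $j\ge1$. A \emph{view} is a pair $\ell=(I,u)\in\mathcal I\times B$, which we regard as the map
\[
\ell(t)=u+t_1e_j(i_1)+t_2e_j(i_2)+t_3e_j(i_3),\qquad t\in\F_p^3 .
\]
This map need not be injective. An \emph{answer} to $\ell$ is a map $h$ from $\F_p^3$ to polynomials of degree at most $jR$. It is \emph{legal} if the restriction $y$ of $t\mapsto h(t)(\alpha_I)$ to every axis-parallel line satisfies $\sum_\tau\omega^{-\kappa\tau}y(\tau)=0$ for all $\kappa\in[1:K]$. By \eqref{eq:code}, the true answer $t\mapsto c^j_{\ell(t)}$ is legal. Let $\rho(\ell,h)$ be the fraction of $t$ with $h(t)\neq c^j_{\ell(t)}$.

\begin{lemma}
\label{lem:views}
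(a) If $h$ is legal and $h(t)(\alpha_I)\ne c^j_{\ell(t)}(\alpha_I)$ for some $t$, then $\rho(\ell,h)\ge\delta$.

(b) If $G:B\to\mathbb C$ has mean zero, then $\E_\ell\,|\E_t\,G(\ell(t))|^2\le\sigma^2\,\E_v|G(v)|^2$.
\end{lemma}
\begin{proof}
(a) Any $K$ columns of the matrix $(\omega^{-\kappa\tau})_{\kappa,\tau}$ form a scaled Vandermonde matrix. So the checks on one line define a code of distance at least $K+1$. The difference between $h$ and the true answer, evaluated at $\alpha_I$, is a nonzero word in the third tensor power of this code. Its weight is at least $(K+1)^3\ge\delta p^3$.

(b) Identify $B$ with $\F_p^j$ and expand $G$ in complex characters, indexed by $\xi\ne0$. For fixed $I$, averaging over $t$ keeps the character $\xi$ if $\langle\xi,e_j(i_a)\rangle=0$ for $a=1,2,3$, and kills it otherwise. Now $\langle\xi,e_j(i)\rangle$ is a nonzero polynomial in $i$ of degree at most $L$. So $\xi$ is kept for at most a fraction $(L/(p-1))^3=\sigma^2$ of all $I$. Parseval's identity gives the claim.
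\end{proof}

A \emph{sample} for a block $B$ of level $j$ is a register with standard basis $\ket v\ket c$. Here $v\in B$ is the \emph{position}, and the \emph{value} $c$ is either $\bot$ or a polynomial of degree at most $jR$. The \emph{ideal} sample is
\[
\ket{\psi_B}=\frac1{\sqrt{2|B|}}\sum_{v\in B}\ket v\,\big(\ket\bot+\ket{c^j_v}\big).
\]
The basis state $\ket v\ket c$ is \emph{wrong} if $c\notin\{\bot,c^j_v\}$. A \emph{batch} is a sequence of samples for the same block. We say that a joint state of a batch and other registers \emph{has at most $r$ wrong samples} if this holds for every standard basis state in its support. Finally, for an answer $h$ we write
\[
\ket{\phi_h}=\frac1{\sqrt{2p^3}}\sum_{t\in\F_p^3}\ket t\,\big(\ket\bot+\ket{h(t)}\big).
\]

\subsection{The Initialization Phase.}
\label{sec:init}
In this phase the verifier sees the entries $x_v$ one at a time. He ends with a batch of $2pk$ ideal samples for the block $\F_p^m$, which we call the \emph{key} of the table.

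He begins with $2pk$ ideal samples of the all-zero encoding and a secret uniform $\theta\in\F$. For each $v$, the prover sends a polynomial $c_v$ of degree at most $mR$ as a classical message. The verifier rejects unless $c_v^0=x_v$. In every sample he then adds $c_v$ to the value, controlled on the position being $v$ and the value not being $\bot$.

He checks \eqref{eq:code} in the same pass. Number the left-hand sides of these equations as $\Lambda_1,\Lambda_2,\cdots$, in lexicographic order. There are at most $3Lp^5N$ of them. They are linear, and each $c_v$ occurs in at most $3Lp^5$ of them. So the verifier can accumulate $\sum_e\theta^e\Lambda_e$ in polylogarithmic time per entry. At the end he rejects unless this sum is zero. The prover's messages are independent of $\theta$, so the probability that they violate \eqref{eq:code} and still pass is at most $2^{-w}$.

\subsubsection{Efficient Computation of the Encoding.}
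\begin{lemma}
\label{lem:encode}
Every table has an encoding that can be computed with $p^m\cdot\mathrm{poly}(p)$ operations in $\F$.
\end{lemma}
\begin{proof}
Start with $c^0_v=x_v$. Given $(c^{j-1}_v)$, use the Fourier transform on $\F_p^m$ with values in $\F$ to write
\[
X^Rc^{j-1}_v=\sum_{\xi\in\F_p^m}\omega^{\langle\xi,v\rangle}g_\xi(X).
\]
Let $Z_\xi$ be the set of $I\in\mathcal I$ such that $\langle\xi,e_j(i_a)\rangle\in[1:K]$ for some $a$. For $\kappa\in[1:K]$, the polynomial $\langle\xi,e_j(i)\rangle-\kappa$ in $i$ has a nonzero constant term, and so has at most $L$ roots. Hence $|Z_\xi|\le3LK(p-1)^2=R$.

Obtain $g'_\xi$ by subtracting from $g_\xi$ its remainder modulo $\prod_{I\in Z_\xi}(X-\alpha_I)$, and set $c^j_v=\sum_\xi\omega^{\langle\xi,v\rangle}g'_\xi$. The remainders have degree less than $R$, so $c^j_v\quo X^R=c^{j-1}_v$. The left-hand side of \eqref{eq:code} equals
\[
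p\sum_{\xi:\ \langle\xi,e_j(i_a)\rangle=\kappa}\omega^{\langle\xi,u\rangle}g'_\xi(\alpha_I),
\]
which vanishes because $I\in Z_\xi$ in every term. Thus $c_v=c^m_v$ is an encoding. Each Fourier transform is computed one coordinate at a time, which gives the stated cost.
\end{proof}

\subsection{The Evaluation Phase.}
The basic step is the test in Algorithm \ref{alg:test}. After the shuffle, we refer to the $n$ places in the batch as \emph{slots}. Line 4 can be carried out efficiently. Controlled on $h_s$, the verifier undoes a circuit that prepares $\ket{\phi_{h_s}}$ from zero, checks for zero, and prepares the state again. For line 5, he prepares it from the truncated answer instead.

\begin{algorithm}[ht]
\caption{The Test}
\label{alg:test}
\begin{algorithmic}[1]
\Statex {\bf Input:} a batch of $n$ samples for a block of level $j\ge1$, where $k\le n\le4pk$.
\State The verifier permutes the samples by a secret, uniformly random permutation.
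\State To each sample $\ket v\ket c$ he adjoins a uniform superposition over $(I,t)\in\mathcal I\times\F_p^3$. He applies the bijection $(v,I,t)\mapsto(\ell,t)$, where $\ell=(I,u)$ is the view with $\ell(t)=v$. He sends the prover standard-basis copies of the views $\ell_1,\cdots,\ell_n$.
\State The prover sends registers holding answers $h_1,\cdots,h_n$.
\State The verifier makes a two-outcome projective measurement. He rejects unless, in every slot $s$, the answer $h_s$ is legal and the registers $(t,c)$ are in the state $\ket{\phi_{h_s}}$.
\State Only in a \emph{truncating} test: he replaces each $\ket{\phi_{h_s}}$ by $\ket{\phi_{h'_s}}$, where $h'_s(t)=h_s(t)\quo X^R$.
\State He returns the answers. The prover erases them and returns the copies of the views.
\State The verifier subtracts his own views from these copies and inverts the bijection. He discards everything except the samples.
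\end{algorithmic}
\end{algorithm}

To \emph{grow} a batch to a given size, the verifier repeatedly receives $w$ new samples from the prover, adds them to the batch, and runs the test. The honest prover sends ideal samples. All batch sizes are multiples of $w$, since $1/\delta$ is an integer. Algorithm \ref{alg:lookup} uses these steps to retrieve one entry.

\begin{algorithm}[ht]
\caption{Look-up of the Entry $x_{v^*}$, Verifier's Protocol}
\label{alg:lookup}
\begin{algorithmic}[1]
\State Grow the key to $4pk$ samples. Keep $2pk$ of them as the key, and call the rest the working batch.
\For{$j=m,m-1,\cdots,1$}
\State Run a truncating test on the working batch.
\State Measure the $j$th coordinate of each position. Keep the first $k$ samples in which it equals $v^*_j$, and discard the others. Reject if there are fewer than $k$.
\State If $j>1$, grow the working batch, now for a block of level $j-1$, to $2pk$ samples.
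\EndFor
\State Measure the $k$ values. If a value other than $\bot$ occurs more than $k/4$ times, output the first such value. Otherwise reject.
\end{algorithmic}
\end{algorithm}

\subsection{The Update Phase.}
\label{sec:update}
The memory is represented by lists numbered $0,\cdots,L$, all initially empty. List $r$ holds at most $2^r$ address--value pairs, with distinct addresses in increasing order. A nonempty list is padded with zeros to form a table, using the least $m\ge1$ with $p^m\ge2^r$. The verifier keeps its length and its key.

To read a cell, the verifier runs a binary search in each nonempty list, using Algorithm \ref{alg:lookup} for every access. He outputs the value from the lowest-numbered list that contains the address, or zero if there is none.

To write a cell, let $r<L$ be the first empty list, or let $r=L$ if there is none. The verifier merges the new pair with lists $0,\cdots,r$, keeping the newest value for each address. This takes $O(L)$ pointers and $O(2^r)$ look-ups, and produces the merged list in order. He feeds it, as it is produced, to the initialization phase. The result becomes list $r$, and the lists below it become empty. The honest prover performs the same merge beforehand and applies Lemma \ref{lem:encode}. As in a binary counter, list $r$ is rebuilt at most once in every $2^r$ writes.

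\section{Performance Analysis}
Growing a batch takes $O(pk/w)=O(p/\delta^2)$ tests. Hence the total number of tests in $T$ operations is at most some $T'=T\cdot\mathrm{poly}(L)$ that does not depend on $w$. We use the following Chernoff bounds for a sum $Z$ of independent indicators:
\[
\Pr[Z\le M/2]\le e^{-M/8}\ \text{ if }\E Z\ge M,\qquad\quad \Pr[Z\ge2M]\le e^{-M/3}\ \text{ if }\E Z\le M .
\]

\noindent{\bf Completeness}: Suppose the batch is ideal and the prover is honest. The bijection in line 2 of the test turns each sample into the uniform superposition of the states $\ket\ell\ket{\phi_h}$, where $h$ is the true answer to $\ell$. So line 4 accepts with certainty. Lines 6 and 7 restore ideal samples, with values $c_v^{j-1}$ after a truncation, and leave them unentangled with everything else. In line 4 of the look-up, each sample independently becomes an ideal sample for the desired block with probability $1/p$. This line therefore rejects with probability at most $e^{-k/4}$. The last line fails with probability at most $e^{-k/16}$. The initialization never rejects, so the total error is at most $2T'e^{-k/16}$.

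\medskip
\noindent{\bf (Information-theoretic) soundness}: We purify all randomness and retain all discarded registers. The prover's actions are then isometries, and the global state is a vector. The following lemma is the core of the paper.

\begin{lemma}
\label{lem:clean}
Fix an encoding. Let $\Phi$ be a unit vector describing a batch of $n\in[k:4pk]$ samples and any other registers, with at most $2w$ wrong samples. Run Algorithm \ref{alg:test} with any prover. The component of the final state in which the verifier has accepted and more than $w$ samples are wrong has norm at most
\[
\nu=7\,e^{-\delta^2w/1280}.
\]
After a truncating test, ``wrong'' refers to the values $c_v^{j-1}$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ is supported on basis states with at most $w/4$ wrong samples, and $\Phi''$ on those with more. By linearity we may treat the two parts separately. Let $\Psi$ be the vector just before line 4 that arises from the part under consideration, so $\|\Psi\|\le1$.

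A \emph{transcript} is a basis state $(\ell_s,h_s)_{s\le n}$ of the verifier's views and answers in which all answers are legal. For a transcript, define
\[
\rho_s=\rho(\ell_s,h_s),\qquad \mu=\sum_s\rho_s,\qquad H=\{s:\rho_s\ge\delta\},\qquad \ket\phi=\bigotimes_s\ket{\phi_{h_s}} .
\]
The accepting projector $Q$ of line 4 acts, for each transcript, as the projector on $\ket\phi$. Between lines 2 and 7, the sample in slot $s$ is wrong if its value is not in $\{\bot,c^j_{\ell_s(t)}\}$. This depends only on registers that the verifier never sends. So only lines 4 and 5 can change the number of wrong samples. If $\ket\phi$ is measured in the standard basis, the samples are wrong independently, with probabilities $\rho_s/2$.

We will use the following observation twice. Let $\mathcal S$ be a set of transcripts, with projector $\Pi_{\mathcal S}$. Let $E$ be a projector on the registers $(t,c)$ of all slots, which may depend on the transcript. Suppose that $\|(1-E)\ket\phi\|^2\le\eta$ for every transcript in $\mathcal S$. Then $\|Q(1-E)\Pi_{\mathcal S}\|\le\sqrt\eta$, and therefore
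\begin{equation}
\|Q\Pi_{\mathcal S}\Psi\|\le\|E\Pi_{\mathcal S}\Psi\|+\sqrt\eta .
\label{eq:overlap}
\end{equation}
For the first use, suppose that $\Psi$ has at most $r$ wrong samples. Let $\mathcal S$ consist of the transcripts with $\mu>4r$, and let $E$ say that more than $r$ samples are wrong. Then $E\Pi_{\mathcal S}\Psi=0$, and we can take $\eta=e^{-r/4}$. Thus
\begin{equation}
\|Q\,\Pi_{\mu>4r}\Psi\|\le e^{-r/8}.
\label{eq:fewlies}
\end{equation}

\medskip
\noindent\emph{The part $\Phi'$.} By \eqref{eq:fewlies} with $r=w/4$, the transcripts with $\mu>w$ contribute norm at most $e^{-w/32}$. For any other transcript, acceptance leaves the samples in the state $\ket\phi$, in which the expected number of wrong samples is at most $w/2$. Truncating an answer cannot increase its fraction of wrong entries, so the same holds after line 5. These transcripts therefore contribute norm at most $e^{-w/12}$ to the event that more than $w$ samples are wrong.

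\medskip
\noindent\emph{The part $\Phi''$.} We show in four steps that $\|Q\Psi\|$ itself is small.

\smallskip
\emph{Step 1: the prover must lie substantially in many slots.} Call a wrong sample \emph{exposed} if its value differs from the true value at the point $\alpha_I$ of its view. Both values have degree at most $|\mathcal I|/2$. So each wrong sample is exposed with probability at least $1/2$, independently of the others. More than $w/4$ samples are wrong. Hence, outside a component of norm $e^{-w/128}$, more than $w/16$ samples of $\Psi$ are exposed.

Suppose that an exposed sample $\ket t\ket c$ lies in a slot $s\notin H$. Then $h_s(t)\ne c$ by Lemma \ref{lem:views}(a), so $\ket t\ket c$ is orthogonal to $\ket{\phi_{h_s}}$. It follows that the transcripts with $|H|\le w/16$ contribute at most $e^{-w/128}$ to $\|Q\Psi\|$. By \eqref{eq:fewlies} with $r=2w$, those with $\mu>8w$ contribute at most $e^{-w/4}$. It remains to consider
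\[
\mathcal S=\{\text{transcripts with }\mu\le8w\text{ and }|H|>w/16\}.
\]

\smallskip
\emph{Step 2: lies leave a trace.} For a view $\ell$, define the orthonormal vectors
\[
\ket{\chi_\ell^\pm}=\frac1{\sqrt{2p^3}}\sum_t\ket t\,\big(\ket\bot\pm\ket{c^j_{\ell(t)}}\big).
\]
For the analysis only, consider measuring a sample with view $\ell$ by the projectors on $\ket{\chi_\ell^+}$, on $\ket{\chi_\ell^-}$, and on their orthogonal complement. Call the outcome its \emph{label}, written $+$, $-$ or $0$. We have
\[
\langle\chi^+_{\ell_s}|\phi_{h_s}\rangle=1-\rho_s/2,\qquad\langle\chi^-_{\ell_s}|\phi_{h_s}\rangle=\rho_s/2 .
\]
So in the state $\ket\phi$ the labels are independent. Slot $s$ has a label other than $+$ with probability at most $\rho_s$, and has label $-$ with probability $\rho_s^2/4$. Let $E$ be the event that
\begin{itemize}
\item[(i)] at most $16w$ slots have a label other than $+$, and
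\item[(ii)] at least $\delta^2|H|/8$ slots of $H$ have label $-$.
\end{itemize}
For a transcript in $\mathcal S$, the state $\ket\phi$ violates (i) with probability at most $e^{-8w/3}$. It violates (ii) with probability at most $e^{-\delta^2|H|/32}\le e^{-\delta^2w/512}$. By \eqref{eq:overlap},
\begin{equation}
\|Q\Pi_{\mathcal S}\Psi\|\le\|E\Pi_{\mathcal S}\Psi\|+e^{-4w/3}+e^{-\delta^2w/1024}.
\label{eq:labels}
\end{equation}

\smallskip
\emph{Step 3: samples with label $\pm$ have nearly uniform views.} The labels do not depend on the answers. Measuring them commutes with copying the views and with the prover's action. So, to bound $\|E\Pi_{\mathcal S}\Psi\|$, we may form the views and record the labels first, and shuffle afterwards.

Let $A$ be the isometry on one sample that adjoins $(I,t)$, applies the bijection, and records the label. If the label is $\pm$, the registers $(t,c)$ are in the known state $\ket{\chi^\pm_\ell}$, and $A$ drops them. For a state $\varphi$ of one sample, let $G_\pm(v)/\sqrt{|B|}$ be its amplitudes on the orthonormal vectors $\ket v(\ket\bot\pm\ket{c^j_v})/\sqrt2$. Then $\E|G_+|^2+\E|G_-|^2\le\|\varphi\|^2$, and the component of $A\varphi$ with label $\pm$ is
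\[
\frac1{\sqrt{|\mathcal I|\,|B|}}\sum_\ell\big(\E_t\,G_\pm(\ell(t))\big)\ket\ell .
\]
Write $A=A_0+A_1$, where $A_1\varphi$ is the contribution of the mean-zero parts of $G_+$ and $G_-$ to these two components. Lemma \ref{lem:views}(b) gives $\|A_1\|\le\sigma$. In $A_0\varphi$, the components with labels $\pm$ are multiples of the uniform superposition of views. In $A_1\varphi$ they are orthogonal to it, and the component with label $0$ vanishes. So the two ranges are orthogonal, and $\|A_0\|\le1$. Consequently
\[
A^{\otimes n}\Phi''=\sum_{U\subseteq[1:n]}\Phi_U,\qquad\|\Phi_U\|\le\sigma^{|U|},
\]
where $\Phi_U$ is obtained by applying $A_1$ to the samples in $U$ and $A_0$ to the others.

\smallskip
\emph{Step 4: the prover cannot locate the label $-$.} Put $\beta=\delta^2w/256$, and fix $U$ with $|U|\le\beta$ and $\Phi_U\ne0$. Consider the experiment that starts from the normalized vector $\Phi_U$, shuffles the samples, sends the views, and receives the answers. We claim that
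\begin{equation}
\Pr[\,E\text{ holds and the transcript lies in }\mathcal S\,]\le2^{-\beta}.
\label{eq:claim}
\end{equation}
The event is determined by the labels, views and answers, and the verifier retains the labels, the views and the permutation. So we may measure these three at the start.

Condition on labels that satisfy (i). Let $J$ be the set of samples outside $U$ whose label is $\pm$. Then $|J|\ge n-16w-\beta\ge k/2$, and at most a fraction $32w/k$ of $J$ has label $-$. By Step 3, the view register of each sample in $J$ is a tensor factor in uniform superposition. Thus these views are uniform and independent, and they are independent of all other registers, including the prover's.

Condition further on the views and slots of the samples outside $J$, and on the list of all views in slot order. The assignment of $J$ to the remaining slots is still uniform, and the prover's state does not depend on it. It is therefore independent of his answers, and in particular of $H$.

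Fix a transcript in $\mathcal S$. Then $\beta\le\delta^2|H|/16$. Every sample with label $-$ lies in $U$ or in $J$. So (ii) requires that at least $z=\lceil\delta^2|H|/16\rceil\ge\beta$ slots of $H$ receive a sample of $J$ with label $-$. This has probability at most
\[
\binom{|H|}{z}\Big(\frac{32w}k\Big)^z\le\Big(\frac{16e}{\delta^2}\cdot\frac{32w}{k}\Big)^z=\Big(\frac{512e}{3000}\Big)^z\le2^{-\beta},
\]
which proves \eqref{eq:claim}.

A set $U$ with $|U|\le\beta$ thus contributes at most $2^{-\beta/2}\sigma^{|U|}$ to $\|E\Pi_{\mathcal S}\Psi\|$. A larger set contributes at most $\sigma^{|U|}\le2^{-\beta}(2\sigma)^{|U|}$. By \eqref{eq:p}, we have $2\sigma n\le8p\sigma k\le\beta/8$. Hence
\[
\|E\Pi_{\mathcal S}\Psi\|\le2^{-\beta/2}(1+2\sigma)^n\le2^{-\beta/2}e^{\beta/8}\le e^{-\beta/5}=e^{-\delta^2w/1280}.
\]
In total there are seven error terms: two from $\Phi'$, two from Step 1, and three from \eqref{eq:labels}. Each is at most $e^{-\delta^2w/1280}$.
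\end{proof}

We now consider a whole execution. First replace the check that uses $\theta$ in Section \ref{sec:init} by an exact check of \eqref{eq:code}. There is one initialization per write, so this changes the probability of any event by at most $T2^{-w}$. Every accepted initialization now yields an encoding and an ideal key for it.

Record the requests, classical messages and measurement outcomes in a history register. A history determines the tables and their encodings. Stop the execution at the first rejection, or at the first look-up that returns a wrong entry. Call a standard basis state \emph{good} in either of the following cases:
\begin{itemize}
\item the execution has stopped by a rejection;
\item no look-up has been wrong, and every completed key and working batch has at most $w$ wrong samples. A batch that has just received new samples, and is about to be tested, may have $2w$.
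\end{itemize}
Every step other than a test maps the span of the good states into itself. Indeed, adding $w$ samples adds at most $w$ wrong ones. Splitting a batch, measuring it in the standard basis and discarding samples add none. At the end of a look-up, all positions equal $v^*$ and at most $w<k/4$ samples are wrong, so the only possible output is $c^0_{v^*}=x_{v^*}$.

A test maps a vector in this span, of norm at most $1$, to within distance $\nu$ of the span. This follows by applying Lemma \ref{lem:clean} to each history, since different histories remain orthogonal. By the triangle inequality, the final state is within distance $T'\nu$ of the span. If all look-ups are right, then so are all merges and reads. The soundness error is therefore at most
\begin{equation}
(T'\nu)^2+T2^{-w}.
\label{eq:sound}
\end{equation}

\noindent{\bf Computational Complexity of the Verifier}: A sample, a view and an answer each occupy $\mathrm{poly}(p)\log|\F|$ qubits. The verifier holds $O(L)$ batches of at most $4pk$ samples, and the registers of one test. So his storage, and his time per test, per look-up and per initialized entry, are polynomial in $p$, $k$ and $\log|\F|$. A read makes $O(L^2)$ look-ups. Rebuilding list $r$ makes $O(2^r)$ look-ups and initializes at most $p2^r$ entries. Amortized, a write therefore costs $O(L)$ look-ups and $O(pL)$ initialized entries.

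\medskip
\noindent{\bf Computational Complexity of the Prover}: The prover stores encodings with $O(pN)$ entries in total. He computes or erases an answer with $p^3$ quantum accesses to entries, and prepares an ideal sample with a constant number. By Lemma \ref{lem:encode}, rebuilding list $r$ takes $2^r\,\mathrm{poly}(p)$ field operations. So he meets the same time bounds as the verifier.

\medskip
\noindent{\bf Round Complexity of the Algorithm}: A test has four messages, so a read has $\mathrm{poly}(L)$ messages.

\subsection{The Proper Choice of the Parameters.}
\label{sec:choice}
Only $w$ remains to be chosen. Take
\[
w=1280\,\delta^{-2}\,\big\lceil\lambda+\log_2T'+3\big\rceil,
\]
where we assume $T'\ge T$. Then both \eqref{eq:sound} and the completeness error $2T'e^{-k/16}$ are at most $2^{-\lambda}$. The quantities $p$, $k$ and $\log|\F|$ are all polylogarithmic. This proves Theorem \ref{thm:main}.

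\section{The Necessity of Quantum Messages}
We prove Theorem \ref{thm:lower}. Information and relative entropy are measured in bits.

Write a uniformly random string $a\in\{0,1\}^N$ to the memory, and then read $400S$ independent uniform addresses. Let $V$ and $P$ be the registers of the verifier and the honest prover. Let $Y$ be the record of the addresses and messages of the reads so far. By convention, a verifier who has rejected remembers this, and the remaining messages are dummies.

Before the first read, $I(V;P\mid Y)\le2S$. Neither a local operation nor a new address increases this quantity. If the verifier sends a message $M$ and is left with $V'$, then data processing and the chain rule give
\[
I(V;P\mid Y)\ \ge\ I(M;P\mid Y)+I(V';P\mid Y,M).
\]
Call $I(M;P\mid Y)$ the \emph{cost} of the message. The same inequality holds for a message of the prover, with cost $I(M;V\mid Y)$. All the costs therefore sum to at most $2S$. Fix a read whose messages cost at most $1/200$ in total.

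The dishonest prover behaves honestly until this read. Just before it, given $Y=y$, he discards $P$ and prepares a fresh copy of its conditional state given $y$, averaged over $a$. Then he continues honestly. Let $\varrho$ and $\varrho'$ denote the honest and the attacked states during this read. In $\varrho'$, the registers $V$ and $P$ are in a product state given $Y$. Local operations and classical messages preserve this property. So in $\varrho'$, conditioning on a new message does not change the state of its receiver. Consider
\[
\Delta=D(\varrho_Y\|\varrho'_Y)+\E_y\,D(\varrho_{V|y}\|\varrho'_{V|y})+\E_y\,D(\varrho_{P|y}\|\varrho'_{P|y}),
\]
where $y$ is distributed as in $\varrho$. At the start of the read, $\Delta=0$. The first two terms sum to $D(\varrho_{VY}\|\varrho'_{VY})$. When the verifier acts and sends $M$, this sum does not increase, by data processing. The third term becomes
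\[
\E_{y,M}\,D(\varrho_{P|y,M}\|\varrho'_{P|y})=I(M;P\mid Y)+\E_y\,D(\varrho_{P|y}\|\varrho'_{P|y}).
\]
So $\Delta$ grows by at most the cost of the message. By symmetry, the same holds for the prover's messages. At the end of the read, $D(\varrho_{VY}\|\varrho'_{VY})\le1/200$.

By Pinsker's inequality, the two states of the verifier are within trace distance $1/20$. By completeness, the attacked verifier rejects with probability at most $1/10$. By soundness, he outputs a wrong bit with probability at most $1/20$. So he outputs the requested bit of $a$ with probability at least $0.85$.

In the attack, this output is produced from the address and from the registers $(V,Y)$ as they were before the read, with no other access to $a$. The bits of $a$ are independent. Hence Fano's inequality and the concavity of the binary entropy $h_2$ give
\[
I(a;VY)\ \ge\ \sum_{i}I(a_i;VY)\ \ge\ \big(1-h_2(0.15)\big)N\ \ge\ N/3 .
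\]
On the other hand, the addresses are independent of $a$, and the rest of $(V,Y)$ consists of $S$ qubits and at most $400SC$ bits. By Holevo's bound, $I(a;VY)\le401SC$. This proves Theorem \ref{thm:lower}.

\section{Discussion: Extending the Results to Polynomial Evaluation and to Other Settings}
\noindent{\bf Polynomial evaluation}: Kedlaya and Umans \cite{ku} proved the following for every constant $\epsilon>0$. From the coefficients of a polynomial of degree less than $d$ over $\F_q$, one can deterministically compute a data structure in time $d^{1+\epsilon}\log^{1+o(1)}q$. With random access to it, one can evaluate the polynomial at any point of $\F_q$ in time $\mathrm{poly}(\log d)\log^{1+o(1)}q$.

To prove Corollary \ref{cor:poly}, the verifier writes the coefficients to the memory of Theorem \ref{thm:main}, and runs this preprocessing on that memory, with $\epsilon/2$ in place of $\epsilon$. For each evaluation he runs the query algorithm, keeping its workspace locally, so that only reads are needed. If every read is right, then so is every evaluation. The stated costs follow. Any other classical data structure, including the look-up table of \cite{sma}, can be outsourced in the same way.

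\medskip
\noindent{\bf A passive server}: In the original model of memory checking, the honest server only stores data. Our algorithm can be put in this form. The verifier simulates the honest prover's processor, within its time bound, and keeps that prover's classical memory on the server. The server then only performs classical writes and quantum reads. A dishonest server together with the simulated processor is a dishonest prover, so soundness is unchanged.

\medskip
\noindent{\bf No secrets}: The permutation is secret only during one test, and $\theta$ only during one write. Between operations, the prover may even be given a standard-basis copy of the verifier's entire memory. This spoils completeness, but it maps good states to good states, so \eqref{eq:sound} still holds.

\medskip
\noindent{\bf Many verifiers}: Line 1 of Algorithm \ref{alg:lookup} turns one key into two. By applying it to every list, an honest verifier can equip a second verifier, over an authentic quantum channel, to check the current contents of the memory. The second verifier never sees the data as a whole, and can equip others in turn. The soundness proof applies to each of them, provided that the earlier holders of his key were honest. We let $T$ count the operations and splits along that chain of holders, and regard every other verifier as part of the prover. Thus a dishonest holder of one copy cannot help the server to cheat the holder of another. The first key must still be produced honestly, so it is not a commitment by the server.

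\end{document}
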